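# Calibration Prediction Intervals with Gradient-Trained Neural Networks: Uniform Coverage and Optimal Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calibration prediction interval (cPI) of Wu and Politis is read off from ReLU networks that estimate a conditional distribution function on a grid. Their main theorem asserts asymptotic coverage at a given covariate value for exact least-squares fits, without a rate, and they conjecture a high-probability version. We prove that version, simultaneously over the covariate, for networks trained by early-stopped mini-batch gradient descent. The networks are fully connected and have any fixed depth, and the loss is unpenalized. Continuity of the conditional distribution suffices for almost sure uniform coverage. Under $\beta$-Hölder smoothness in dimension $k$, with $\beta<k+3$, the excess length has the minimax order $(\log n/n)^{\beta/(2\beta+k)}$. The results hold on compact subsets of the interior of a cube and on closed manifolds. After mirroring the data they hold on the whole cube, with the optimal rate for $\beta\le1$. The main step shows that gradient training acts as a local average with bounded total weight.

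## 1 Introduction

A Prediction Interval (PI) for a response $Y$ is used at one particular value $x$ of the future regressor $X_f$, and it should be reliable there. For a trained interval $\widehat I$, the relevant quantity is
$$\operatorname{cov}(x)=\mathbb P\big(Y\in\widehat I(x)\mid X_f=x,\ \text{training run}\big).$$
Plug-in intervals ignore estimation error, so this probability can fall below the nominal level $1-\alpha$.

Wu and Politis (2025) proposed the calibration PI as a remedy. For each point $q_j$ of a grid, a Deep Neural Network (DNN) is fitted to the labels $\mathbb 1(Y_i\le q_j)$. The fitted values are made monotone, and two grid points are chosen as endpoints.

Their Theorem 5.1 states that this interval is asymptotically valid at each $x$ when the networks are exact least-squares minimizers. Their Theorem 5.2 gives finite-sample coverage under an oracle assumption on the sup-norm error of the networks. They obtain high-probability coverage for kernel estimators (Theorem 5.3) and conjecture it for DNNs (Table 1).

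All three DNN statements require control of a network at individual points. The proof of Theorem 5.1 infers such control from $L^2$ convergence. That inference is not valid in general, and we do not use it. We instead analyze the output of their training algorithm and bound its error uniformly in $x$.

Section 2 describes the training and Section 3 the calibration rules. Section 4 states the results, and Section 5 concludes. Proofs are in Appendix A.

### 1.1 Our Contributions

1. We give a non-asymptotic sup-norm bound for gradient-trained ReLU estimators of the conditional distribution function. No smoothness of the design density is needed.
2. We obtain asymptotic coverage almost surely and uniformly in $x$. With mirroring and thinning of the data, the distributional assumptions are strictly weaker than those of Theorem 5.1.
3. For these networks we prove the conjectured large-sample coverage, and finite-sample coverage without the oracle assumption.
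4. We show that the excess length is minimax optimal, including the logarithm. On a manifold, the rate involves only the intrinsic dimension.

### 1.2 Related Works

The closest results concern sup-norm convergence of networks.

- Imaizumi (2023) uses adversarial training with a pilot estimator.
- Schmidt-Hieber and Zamolodtchikov (2024) treat Lipschitz-constrained fits in one dimension, and Wu (2026) passes from $L^2$ to uniform error through a Lipschitz bound.
- Ding et al. (2026) show that least-squares ReLU fits can have uniform error of order at least $n^{-1/(d+1)}$ on smooth targets, and turn to smooth activations.
- Peng (2026) obtains sup-norm rates for ReLU networks using a local residual branch, a Lipschitz constraint or an oscillation penalty.

These works study minimizers of an objective. We study the iterates of gradient descent, without such devices.

The approximation of wide networks by kernel methods is well known (Daniely, 2017; Jacot et al., 2018; Chizat et al., 2019). We take the zero output layer from Daniely. The kernel is that of Cho and Saul (2009), and Bietti and Bach (2021) related its singularity to its spectrum. This approach has given $L^2$ rates (Kuzborskij and Szepesvári, 2022; Li et al., 2024). Uniform bounds obtained by Sobolev embedding, as in Fischer and Steinwart (2020), need smoothness above $k/2$ and lose a power of $n$ on Hölder classes.

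Our localization estimate is related to equivalent kernels for splines (Silverman, 1984) and to Lebesgue constants of kernel interpolation (Hangelbroek et al., 2010). Its proof borrows iterated commutators (Beals, 1977), sampling inequalities (Narcowich et al., 2005), and the contour argument for maximum-norm stability of parabolic problems (Thomée, 2006).

The rate itself is classical (Stone, 1982). Conrad et al. (2026) and Ohn (2026) give rates for conditional coverage of conformal methods. To our knowledge, the optimal uniform Hölder rate has not been established for gradient-trained deep ReLU networks, nor has uniform consistency for all continuous targets.

## 2 Calibration PI with Gradient-Trained DNN

We observe $(X_i,Y_i)\in\mathcal X\times\mathbb R$, $i\le n$, with $\mathcal X\subset\mathbb R^d$. The guarantees hold on a set $\mathcal D$, in three settings.

- **S1.** $\mathcal X$ is a cube, $k=d$, and $\mathcal D$ is any closed cube in its interior.
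- **S2.** $\mathcal X=\mathcal D$ is a cube, $k=d$, and the data are mirrored. Each $X_i$ is replaced by its $3^d$ images in the concentric cube of triple side, obtained by reflections in the faces. Every image keeps the response $Y_i$.
- **S3.** $\mathcal X=\mathcal D$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $k\ge1$.

The training inputs are denoted by $\xi_1,\dots,\xi_N\in\Omega$. In S2, $N=3^dn$ and $\Omega$ is the larger cube. Otherwise $\xi_i=X_i$ and $\Omega=\mathcal X$. Throughout we assume:

- **E1.** Given the covariates, the $Y_i$ are independent with distribution functions $F(\cdot|X_i)$, and
$$\omega(\rho):=\sup_{|x-x'|\le\rho}\ \sup_y|F(y|x)-F(y|x')|\longrightarrow0\quad\text{as }\rho\to0.$$

Assumptions A3 and B2 of Wu and Politis make $F$ continuous in each argument. By Pólya's theorem and compactness of $\mathcal X$, they imply $\omega(\rho)\to0$.

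### 2.1 Preliminary Analysis

A network of depth $L$ and width $W$ is given by
$$\phi^0(x)=x,\qquad \phi^l=\sigma(\varpi_l\phi^{l-1}+b_l)\quad(1\le l\le L),\qquad H_\theta=a^\top\phi^L+b_0,$$
where $\sigma$ is the ReLU. At initialization, the entries of $\varpi_1,b_1$ are $N(0,2)$ and those of $\varpi_2,\dots,\varpi_L$ are $N(0,2/W)$. They are independent of each other and of the data. All other parameters start at zero.

Training uses learning rate $lr$, a batch size $B$ dividing $N$, and $n_e$ epochs. Define
$$\tau=2W\,lr\,N/B,\qquad t=n_e\tau,\qquad \nu=k+3,\qquad h=t^{-1/\nu}.$$
We call $t$ the training time and assume $t\ge1$.

Let $\tilde x=(x,1)$ and $e(x)=\tilde x/|\tilde x|$. The limiting kernel of the last hidden layer is
$$K(x,x')=|\tilde x||\tilde x'|\,\kappa^{\circ L}\big(e(x)\cdot e(x')\big),\qquad \kappa(u)=\frac{\sqrt{1-u^2}+u(\pi-\arccos u)}{\pi}.$$
Write $T=(K(\xi_i,\xi_j)/N)_{i,j}$ and $\mathbf k(x)=(K(\xi_i,x))_i$. For labels $Z\in[0,1]^N$, Lemma A.4 shows that the trained network is close to
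$$u_t(x)=\sum_{i=1}^Nw_i(x)Z_i,\qquad w(x)=\frac1N\int_0^t\exp(-t'T)\,dt'\ \mathbf k(x).\tag{1}$$

### 2.2 The Main Idea

We show that the weights in (1) behave like those of a local smoother with bandwidth $h$. The essential estimate is $\sum_i|w_i(x)|\le C$. Comparing the kernel norm with a Sobolev norm gives only $Ch^{-k/2}$, which is useless for a merely continuous target.

The additional fact we use is that $K$ is the kernel of an elliptic pseudodifferential operator. Commuting its inverse with a coordinate function lowers the order by one. Each commutator then gives one more power of decay of $w_i(x)$ in $|\xi_i-x|/h$. Multiplication by the design measure commutes with coordinate functions, so the argument applies directly to the empirical measure.

### 2.3 Algorithm of Calibration PI

The following is Algorithm 1 of Wu and Politis, with plain mini-batch gradient descent as the optimizer and with the initialization above.

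**Algorithm 1.**

1. Take $g\ge2$ equally spaced points from $q_1=\min_iY_i$ to $q_g=\max_iY_i$. Call the spacing $D$.
2. Initialize one network per grid point, with shared or independent initializations.
3. Train all parameters of network $j$ on the mean squared error for the labels $\mathbb 1(Y_i\le q_j)$. Each epoch uses every training input once, in any order.
4. After each step, optionally clip the parameters at any level of at least $1+5\sqrt{\log(ngW)}$.
5. Apply a rule of Section 3 to the trained networks $\widehat H_1,\dots,\widehat H_g$.

## 3 Calibration Approaches

The rules below are due to Wu and Politis. At a given $x$, the three monotone corrections are $\max_{i\le j}\widehat H_i(x)$ and $\min_{i\ge j}\widehat H_i(x)$, both truncated to $[0,1]$, and their average. Let $\widetilde F_j$ and $\widetilde F_j'$ be any two of them, possibly the same. A cPI at level $\alpha$ is an interval $[q_l,q_r]$ chosen in one of two ways.

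- **Mass rules** choose a pair with $\widetilde F_r-\widetilde F'_l\ge1-\alpha$. The interval $PI_m$ is the shortest such pair for the average correction. The intervals $PI_{sa}$ and $PI_{st}$ grow around a center, whose choice plays no role here.
- **Tail rules** choose the largest $l$ with $\widetilde F'_l\le\alpha/2$ and the smallest $r$ with $\widetilde F_r\ge1-\alpha/2$. These include $PI_{aa}$ and $PI_{at}$.

If a mass rule finds no pair, it returns $[q_1,q_g]$. In a tail rule, a missing $l$ is set to $1$ and a missing $r$ to $g$. The adjusted interval $PI_{aaa}$ replaces the indices of $PI_{aa}$ by $\max(1,l-1)$ and $\min(g,r+1)$.

## 4 Theoretical Analysis

| | Wu and Politis, DNN case | This paper |
|---|---|---|
| Estimator | exact minimizer | output of gradient descent |
| Asymptotic coverage | at each $x$, in probability | uniformly, almost surely |
| Large-sample coverage | conjectured | proved |
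| Finite-sample coverage | under an oracle assumption | without it |
| Excess length | not studied | minimax order |

The following assumptions are used where indicated.

- **E2.** For all $x\in\mathcal X$, we have $c_0h^k\le n^{-1}\#\{i:|X_i-x|\le h\}\le c_0^{-1}h^k$.
- **E3.** The $X_i$ are i.i.d., with a density on $\mathcal X$ bounded away from zero and infinity.
- **E4.** $\sup_y\|F(y|\cdot)\|_{C^\beta(\mathcal X)}\le R$, where $0<\beta<k+3$ in S1 and S3, and $0<\beta\le1$ in S2.

Set $b(h)=\omega(h)+h$. Under E4 one may instead take $b(h)=(1+R)h^\beta$. Unless stated otherwise, constants depend only on $\mathcal X,\mathcal D,L$, the design constants, and $\beta$ when E4 is used.

### 4.1 Uniform Error of the Trained Networks

**Proposition 4.1.** *Under E1 and E2, for every $x\in\mathcal D$,*
$$\sum_i|w_i(x)|\le C,\qquad \sum_iw_i(x)^2\le\frac{C}{nh^k},\qquad \sup_q\Big|\sum_iw_i(x)F(q|\xi_i)-F(q|x)\Big|\le Cb(h).$$
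*In S2, $F(q|\cdot)$ is extended to $\Omega$ by reflection.*

Put $\gamma=\sqrt{\log(ngW)/W}$ and
$$\varepsilon_n=C_*\Big\{b(h)+\sqrt{\frac{\log(ng)}{nh^k}}+t^2(\tau+\gamma)\Big\}.\tag{2}$$
Let $A_n$ be the event that, for all $x\in\mathcal D$,
$$\max_{j\le g}|\widehat H_j(x)-F(q_j|x)|\le\varepsilon_n,\qquad F(q_1-|x)\le\varepsilon_n,\qquad 1-F(q_g|x)\le\varepsilon_n.$$

**Theorem 4.1.** *There is a constant $C_*\ge1$ such that the following holds whenever $\varepsilon_n\le1$. Under E1 and E2, $\mathbb P(A_n\mid X_1,\dots,X_n)\ge1-n^{-3}$. Under E1 and E3, $\mathbb P(A_n)\ge1-2n^{-3}$.*

### 4.2 Asymptotic Coverage

For designs that violate E3, we use *thinning*. Take the finest dyadic partition of the cube with at least $\lceil\sqrt n\rceil$ covariates in every cell, and let $\ell_n$ be its side length. Keep only the first $\lceil\sqrt n\rceil$ observations of each cell.

**Theorem 4.2.** *Assume E1 and $g\le n$. Every cPI of Section 3 satisfies*
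$$\liminf_{n\to\infty}\ \inf_{x\in\mathcal D}\operatorname{cov}(x)\ge1-\alpha\quad\text{almost surely}$$
*in each of the following cases.*

*(a) E3 holds, $t\to\infty$, $t^{k/(k+3)}\log n/n\to0$, and $t^2(\tau+\gamma)\to0$.*

*(b) We are in S2, the $X_i$ are i.i.d. from any law with support $\mathcal X$, and the data are thinned before mirroring. For large $n$, $h=\max(2\sqrt d\,\ell_n,1/\log n)$, $W\ge n^c$ and $\tau\le n^{-c}$, for some $c>0$.*

**Remark 4.1.** In S1, part (a) covers every interior point with no change to the data. It allows $t=\log n$ and any width growing like a power of $n$, so the networks can respect the width and depth limits in Theorem 5.1 of Wu and Politis. Part (b) covers the closed cube. It requires neither a design density, nor bounded responses, nor their assumptions A1 and A2.

### 4.3 Large-Sample and Finite-Sample Coverage

**Theorem 4.3.** *Assume E1, E3 and $7\varepsilon_n\le\alpha$. With probability at least $1-2n^{-3}$, the following hold simultaneously for all $x\in\mathcal D$.*

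*(a) Every cPI at level $\alpha$ has $\operatorname{cov}(x)\ge1-\alpha-2\varepsilon_n$.*

*(b) If $F(q_{j+1}|x)-F(q_j|x)\ge\varepsilon_n$ for all $j<g$, then $PI_{aaa}$ has $\operatorname{cov}(x)\ge1-\alpha$.*

*(c) Every cPI at level $\alpha-3\varepsilon_n$ has $\operatorname{cov}(x)\ge1-\alpha+\varepsilon_n$.*

*Moreover, the intervals in (c) satisfy $\mathbb P(Y\in\widehat I(x)\mid X_f=x)\ge1-\alpha$ for all $x\in\mathcal D$, where the probability includes the training run.*

**Remark 4.2.** Part (b) is the conjectured statement. Its spacing condition is the counterpart of condition B′5 in the kernel theorem of Wu and Politis. Part (c) needs no spacing condition, but its margin uses a bound on $\omega$ or $R$. Some such knowledge is necessary for a finite-sample guarantee (Lei and Wasserman, 2014).

### 4.4 Optimal Length

Let $\ell^*(x)$ be the smallest length of an interval with probability $1-\alpha$ under $F(\cdot|x)$. Put $r_n=(\log n/n)^{\beta/(2\beta+k)}$.

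- **E5.** Each $F(\cdot|x)$ is supported on a subinterval of $[-M_1,M_1]$ and has a density at least $c_1>0$ on that subinterval.

In the next theorem, constants may also depend on $R,M_1,c_1,\alpha$.

**Theorem 4.4.** *(a) Assume E1 and E3–E5. Take $g=n$, $t=r_n^{-\nu/\beta}$ and $\tau+\gamma\le t^{-2}n^{-1/2}$. Then $\varepsilon_n\le Cr_n$. For large $n$, with probability at least $1-2n^{-3}$, the interval $PI_m$ at level $\alpha-3\varepsilon_n$ satisfies*
$$\operatorname{cov}(x)\ge1-\alpha\quad\text{and}\quad|PI_m(x)|\le\ell^*(x)+Cr_n\qquad\text{for all }x\in\mathcal D.$$

*(b) Let $M_1\ge1$, $c_1\le1/2$, and let $R$ be sufficiently large. Consider the laws with uniform covariates that satisfy E4 and E5. Suppose a method, possibly randomized, returns sets with $\mathbb P(\inf_{\mathcal D}\operatorname{cov}\ge1-\alpha)\to1$ uniformly over these laws. Then, under one fixed such law,*
$$\mathbb P\Big(\sup_{x\in\mathcal D}\big\{|\widehat I(x)|-\ell^*(x)\big\}\ge cr_n\Big)\to1.$$

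**Remark 4.3.** A width of order $nt^4\log n$ and polynomially many steps suffice in (a). The exponent $\beta/(2\beta+k)$ exceeds $1/3$ whenever $k<\beta<k+3$, in every dimension.

## 5 Conclusion

Early-stopped gradient descent supplies the pointwise control that the calibration PI needs. It gives uniform asymptotic coverage under continuity, the conjectured high-probability coverage, and optimal length under Hölder smoothness.

The analysis concerns the regime in which hidden layers move little. It does not cover Adam or arbitrary exact minimizers, and we have not computed $C_*$ numerically. The behavior on the boundary of the cube without mirroring, and the optimal rate there for $\beta>1$, are not settled here.

## Appendix A. Proof

In S3 let $M=\mathcal X$. Otherwise let $M$ be a flat torus so large that the unit neighborhood of $\Omega$ embeds isometrically. We write $B(x,\rho)$ for geodesic balls, $\|\cdot\|_a$ for the norm of $H^a(M)$, and $(u,v)$ for the bilinear extension of $\int_Muv$. Put $s=\nu/2$. Since $s-1>k/2$, we have $H^s\subset C^1$.

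We use these standard facts about classical pseudodifferential operators on a closed manifold (Shubin, 2001, Chapter I; Taylor, 2011, Chapters 7 and 13).

- **P1.** An operator of order $a$ has a kernel that is smooth off the diagonal. For all real $a'$, it maps $H^{a'+a}$ to $H^{a'}$ and the Zygmund space $C_*^{a'+a}$ to $C_*^{a'}$.
- **P2.** Its commutator with multiplication by a smooth function has order $a-1$.
- **P3.** If it is symmetric, elliptic and injective on $C^\infty$, it has an inverse that is elliptic of order $-a$.
- **P4.** A real symmetric operator $P$ of order $2s$ with positive principal symbol satisfies $(Pv,\bar v)\ge c\|v\|_s^2-C\|v\|_0^2$.

### A.1 The kernel

**Lemma A.1.** *There is a continuous symmetric kernel $\bar K$ on $M\times M$, equal to $K$ on $\Omega\times\Omega$, whose integral operator is invertible. Its inverse $\Lambda$ is a pseudodifferential operator of order $\nu$, and $(\Lambda v,\bar v)\asymp\|v\|_s^2$.*

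*Proof.* **The singularity.** Put $J(\theta)=\arccos\kappa(\cos\theta)$. For $\theta\in[0,\pi]$,
$$\kappa(\cos\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi}=1-\frac{\theta^2}2+\frac{\theta^3}{3\pi}+O(\theta^4).$$
Since $2\sin^2(J/2)=1-\kappa(\cos\theta)$, the function $J$ extends analytically across zero, with $J(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$. Hence $\cos J^{\circ L}(\theta)$ is analytic near zero and equals $1-\theta^2/2+L\theta^3/(3\pi)+O(\theta^4)$.

Substitute $\theta=2\arcsin(|e(x)-e(x')|/2)$ and separate even and odd powers. Near the diagonal this gives
$$K(x,x')=S_0(x,x')+S_1(x,x')\,|e(x)-e(x')|^3,$$
with $S_0,S_1$ smooth and $S_1(x,x)>0$. Off the diagonal $K$ is smooth, because $\kappa$ is smooth on $(-1,1)$ and maps it into $(0,1)$.

The map $e$ is an embedding. In $k$-dimensional local coordinates, Taylor's formula gives $|e(x)-e(x')|^2=(x-x')^\top Q(x,x')(x-x')$ near the diagonal, with $Q$ smooth and positive definite.

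Cut off $y\mapsto(y^\top Qy)^{3/2}$ smoothly outside a neighborhood of zero. Up to a rapidly decreasing error, its Fourier transform at $|\zeta|\ge1$ is
$$c_k(\det Q)^{-1/2}(\zeta^\top Q^{-1}\zeta)^{-\nu/2},\qquad c_k=\frac{2^{k+3}\pi^{k/2}\,\Gamma(\nu/2)}{\Gamma(-3/2)}>0,$$
and it depends smoothly on $Q$. Thus $K$ has a classical amplitude of order $-\nu$ with positive principal part on the diagonal.

**Positivity.** We have $\kappa(0)=1/\pi$, $\kappa'(0)=1/2$ and $\kappa''(u)=1/(\pi\sqrt{1-u^2})$. So the Taylor coefficients of $\kappa$ are nonnegative and summable, and the even ones are positive. The same is true of $\kappa^{\circ L}$, which dominates $2^{1-L}\kappa$ coefficientwise. Therefore $K$ is positive semidefinite.

Suppose $\iint K\,dm\,dm=0$ for a compactly supported signed measure $m$. Then $\int|\tilde x|\,p(e(x))\,dm=0$ for every even polynomial $p$. These polynomials form an algebra that separates points of the open upper hemisphere. The Stone–Weierstrass theorem gives $m=0$.

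**Extension.** In S3 take $\bar K=K$. Otherwise let $\chi$ be smooth, equal to one on $\Omega$, and supported in its unit neighborhood. With $K_0$ the kernel of $(1-\Delta)^{-\nu/2}$, set
$$\bar K(x,x')=\chi(x)K(x,x')\chi(x')+(1-\chi(x))K_0(x,x')(1-\chi(x')).$$
This operator is nonnegative and has positive principal symbol. If $\bar Kv=0$ for a smooth $v$, then $\chi v=0$ and $(1-\chi)v=0$, so $v=0$.

Now P3 gives $\Lambda$. Combining P4 with $(\Lambda v,\bar v)\ge\|v\|_0^2/\|\bar K\|_{L^2\to L^2}$ gives the lower bound on the form. The upper bound is P1. ∎

### A.2 Localization

Let $\mu=N^{-1}\sum_i\delta_{\xi_i}$, and let $\tilde\mu$ be $\mu$ plus the volume measure on $M\setminus\Omega$. Mirroring preserves E2 up to constants. Covering and packing by balls of radius $h$ therefore give, for all $x\in M$,
$$\tilde\mu(B(x,C_1\rho))\ge c\rho^k\quad(h\le\rho\le1),\qquad\tilde\mu(B(x,\rho))\le C\rho^k\quad(\rho\ge h).\tag{3}$$
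For $h\le\rho\le1$ define
$$\mathcal N(v)^2=\rho^\nu\|v\|_s^2+\int|v|^2d\tilde\mu.$$

**Lemma A.2.** *For $0\le a\le s$, we have $\rho^a\|v\|_a\le C\mathcal N(v)$. Also $\|v\|_\infty\le C\rho^{-k/2}\mathcal N(v)$. If $P$ is a fixed operator of order $\nu-j$, with $0\le j\le\nu$, then*
$$\rho^\nu|(Pu,v)|\le C_P\,\rho^j\,\mathcal N(u)\mathcal N(v).\tag{4}$$

*Proof.* The local Sobolev embedding, rescaled and applied in finitely many charts, gives for $a>k/2$
$$\int_M\sup_{B(x,C_1\rho)}|u|^2\,dx\le C\big(\|u\|_0^2+\rho^{2a}\|u\|_a^2\big).\tag{5}$$
For $x'\in B(x,C_1\rho)$,
$$|v(x)|^2\le2|v(x')|^2+C\rho^2\sup_{B(x,C_1\rho)}|\nabla v|^2.$$
Average over $x'$ with respect to $\tilde\mu$ and integrate over $x$. Use (3), and apply (5) to $\nabla v$ with $a=s-1$. This gives $\|v\|_0^2\le C\mathcal N(v)^2+C\rho^2\|v\|_1^2$.

The interpolation inequality $\rho^a\|v\|_a\le\|v\|_0^{1-a/s}(\rho^s\|v\|_s)^{a/s}$ with $a=1$, followed by Young's inequality, absorbs the last term. Interpolating again proves the first claim. The second follows from (5) with $a=s$. Finally, P1 bounds $|(Pu,v)|$ by $C_P\|u\|_{s-j/2}\|v\|_{s-j/2}$, which gives (4). ∎

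For $z\ne0$ with $|\arg z|\le3\pi/4$, define on complex $H^s$
$$\mathfrak b(u,v)=z(\Lambda u,v)+\int uv\,d\mu,$$
and define $\tilde{\mathfrak b}$ in the same way with $\tilde\mu$. Multiplying by $\exp(-i\arg z/2)$ and taking real parts shows that
$$|\mathfrak b(v,\bar v)|\ge c\Big(|z|\|v\|_s^2+\int|v|^2d\mu\Big),\tag{6}$$
and likewise for $\tilde{\mathfrak b}$. Fix $x\in\mathcal D$. By the Lax–Milgram theorem there are $G,\tilde G\in H^s$ with
$$\mathfrak b(G,v)=\tilde{\mathfrak b}(\tilde G,v)=v(x)\qquad\text{for all }v\in H^s.$$

**Lemma A.3.** *If $|z|\ge h^\nu$, then $\|G\|_{L^1(\mu)}+\|G\|_{L^1(M)}\le C$ and $\|G\|_{L^2(\mu)}\le Ch^{-k/2}$.*

*Proof.* If $|z|>1$, then (6) and Sobolev embedding give $\|G\|_\infty\le C$. So let $|z|=\rho^\nu$ with $h\le\rho\le1$. Taking $v$ to be the conjugate of $\tilde G$ and using Lemma A.2 gives $\mathcal N(\tilde G)\le C\rho^{-k/2}$.

**Step 1: decay of $\tilde G$.** Fix a smooth embedding of $M$ in a Euclidean space. Let $\psi$ be one of its coordinates minus the value of that coordinate at $x$. Put $\Lambda_0=\Lambda$ and $\Lambda_j=[\Lambda_{j-1},\psi]$. These operators do not depend on $x$, and $\Lambda_j$ has order $\nu-j$. The binomial formula gives
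$$\psi^l\Lambda=\sum_{j=0}^l(-1)^j\binom lj\Lambda_j\psi^{l-j}.$$
For $l\ge1$ we have $\tilde{\mathfrak b}(\tilde G,\psi^lv)=0$, because $\psi(x)=0$. Hence
$$\tilde{\mathfrak b}(\psi^l\tilde G,v)=-z\sum_{j=1}^l(-1)^j\binom lj(\Lambda_j\psi^{l-j}\tilde G,v).$$
By (4) and (6), $\mathcal N(\psi^l\tilde G)\le C\sum_{j=1}^l\rho^j\mathcal N(\psi^{l-j}\tilde G)$ for $l\le k$. Induction yields $\mathcal N(\psi^l\tilde G)\le C\rho^{l-k/2}$.

Take $l=0$ and $l=k$, and sum over the coordinates. For $m$ equal to $\tilde\mu$ or to the volume measure, we obtain
$$\int\big(1+\operatorname{dist}(\cdot,x)/\rho\big)^{2k}|\tilde G|^2\,dm\le C\rho^{-k}.$$
By (3) and summation over dyadic shells, $\int(1+\operatorname{dist}(\cdot,x)/\rho)^{-2k}dm\le C\rho^k$. The Cauchy–Schwarz inequality gives $\|\tilde G\|_{L^1(m)}\le C$. In S3 we have $G=\tilde G$, and the proof is complete.

**Step 2: $\tilde G$ outside $\Omega$.** Fix an integer $I\ge\nu+k/2$. Choose smooth functions $\chi_0,\dots,\chi_I$ with supports disjoint from $\mathcal D$, such that $\chi_0=1$ on $M\setminus\Omega$ and $\chi_{i+1}=1$ near the support of $\chi_i$. Since $\tilde{\mathfrak b}(\tilde G,\chi_iv)=0$,
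$$\tilde{\mathfrak b}(\chi_i\tilde G,v)=z\big([\Lambda,\chi_i]\chi_{i+1}\tilde G,v\big)-z\big(\chi_i\Lambda(1-\chi_{i+1})\tilde G,v\big).$$
The operator $\chi_i\Lambda(1-\chi_{i+1})$ has a smooth kernel, so it maps $L^1$ to $L^2$. Step 1, (4) and (6) give
$$\mathcal N(\chi_i\tilde G)\le C\rho\,\mathcal N(\chi_{i+1}\tilde G)+C\rho^\nu.$$
Start from $\mathcal N(\chi_I\tilde G)\le C\rho^{-k/2}$ and iterate. The result is $\|\tilde G\|_{L^2(M\setminus\Omega)}\le C\rho^\nu$.

**Step 3: return to $\mu$.** The difference $V=G-\tilde G$ satisfies $\mathfrak b(V,v)=\int_{M\setminus\Omega}\tilde Gv$. By (6) and Step 2, $\rho^\nu\|V\|_s^2\le C\rho^\nu\|V\|_0$. Thus $\|V\|_\infty\le C\|V\|_s\le C$, and the bounds for $\tilde G$ pass to $G$. ∎

**Proof of Proposition 4.1.** Write $G_z$ for $G$. Its defining equation is $z\Lambda G_z+G_z\mu=\delta_x$. Applying $\bar K$ and evaluating at the training inputs gives $(G_z(\xi_i))_i=(z+T)^{-1}\mathbf k(x)$.

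Let $\mathcal C$ consist of the rays $\arg z=\pm3\pi/4$, $|z|\ge1/t$, joined by the arc $|z|=1/t$ through the positive axis, and oriented upward. For $\lambda\ge0$, residues give
$$\frac1{2\pi i}\int_{\mathcal C}\frac{e^{tz}}{z(z+\lambda)}\,dz=\int_0^te^{-t'\lambda}dt',\qquad\frac1{2\pi i}\int_{\mathcal C}\frac{e^{tz}}z\,dz=1.$$
Since $T$ is positive semidefinite,
$$w_j(x)=\frac1{2\pi iN}\int_{\mathcal C}e^{tz}G_z(\xi_j)\,\frac{dz}z.$$
Moreover $\int_{\mathcal C}|e^{tz}/z||dz|\le C$ and $\int_{\mathcal C}|e^{tz}||dz|\le C/t$. Lemma A.3 now proves the first two claims.

For smooth $f$ we have $f(x)-\int G_zf\,d\mu=z(G_z,\Lambda f)$. Integrating along $\mathcal C$ gives
$$\Big|f(x)-\sum_iw_i(x)f(\xi_i)\Big|\le Ch^\nu\|\Lambda f\|_\infty.\tag{7}$$

In the cube settings, extend $F(q|\cdot)$ from $\Omega$ to $M$ as follows. In general, compose it with the nearest-point projection onto $\Omega$ and multiply by a cutoff. Under E4 use a bounded Hölder extension operator instead. In S3 no extension is needed. Call the resulting function $H$.

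Mollify $H$ at scale $h$ in finitely many charts, using a kernel whose moments of orders $1,\dots,\nu$ vanish. Choose $\delta\in(0,1)$, with $\nu-\delta>\beta$ under E4. The usual mollifier estimates give a smooth $f$ with
$$\|H-f\|_\infty\le Cb(h),\qquad\|f\|_{C^{\nu\pm\delta}}\le Cb(h)\,h^{-(\nu\pm\delta)}.$$
Summing Littlewood–Paley blocks gives $\|u\|_\infty^2\le C\|u\|_{C_*^{-\delta}}\|u\|_{C_*^{\delta}}$. Together with P1, this yields $\|\Lambda f\|_\infty\le Cb(h)h^{-\nu}$. Apply (7) to $f$ and the first claim to $H-f$. All constants are independent of $q$, so the third claim follows. ∎

### A.3 From the kernel to the network

The next lemma adapts the arguments of Daniely et al. (2016) and Daniely (2017).

**Lemma A.4.** *Suppose $t^2(\tau+\gamma)\le c$ for a sufficiently small constant $c$. With probability at least $1-(ng)^{-4}$ over the initialization, the trained network satisfies*
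$$\sup_\Omega|H_\theta-u_t|\le Ct^2(\tau+\gamma)$$
*for all labels in $[0,1]^N$ and all batch orders.*

*Proof.* **Initialization.** Put $\varphi^l=\phi^l/\sqrt W$ for $l\ge1$, and $\varphi=\varphi^L$. We claim that, with the stated probability:

- $\|(\varpi_1,b_1)\|_{\rm op}\le5\sqrt W$, and $\|\varpi_l\|_{\rm op}\le5$ for $l\ge2$;
- all parameters have absolute value at most $5\sqrt{\log(ngW)}$;
- $|\varphi(x)\cdot\varphi(x')-K(x,x')|\le C\gamma$ on $\Omega\times\Omega$.

The first two items follow from Gaussian tail bounds, since $W\ge c^{-2}\log(ngW)$.

For the third, fix $x,x'$ and set $\varphi^0(x)=\tilde x$. Let $\Sigma$ be the Gram matrix of $\varphi^{l-1}(x)$ and $\varphi^{l-1}(x')$. Given the earlier layers, $\varphi^l(x)\cdot\varphi^l(x')$ is an average of $W$ independent subexponential variables with mean
$$\sqrt{\Sigma_{11}\Sigma_{22}}\ \kappa\big(\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}}\big).$$
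Since $0\le\kappa'\le1$, this mean is Lipschitz in $\Sigma$ while the diagonal stays in $[1/2,C]$. Apply Bernstein's inequality layer by layer, with a union bound over pairs from a $W^{-1}$-net. The operator-norm bounds make $\varphi$ Lipschitz in $x$, which extends the estimate to $\Omega\times\Omega$.

**One step.** Let $\vartheta$ collect the hidden parameters, with initial value $\vartheta_0$. Put $v=\sqrt W\,a$ and $\eta=2W\,lr$, so that $H_\theta=v\cdot\varphi+b_0$. While $|\vartheta-\vartheta_0|\le1$, the vector $\varphi(x)$ is bounded and Lipschitz in $\vartheta$. Its back-propagated Jacobian is also bounded, for any convention $\sigma'(0)\in[0,1]$.

Write $e_i=H_\theta(\xi_i)-Z_i$. Let $m_p$ be $\eta$ times the batch average of $|e_i|$ at step $p$. The update satisfies
$$\Delta v=-\frac\eta B\sum_{i\in\text{batch}}e_i\varphi(\xi_i),\qquad|\Delta\vartheta|\le\frac{C|v|m_p}W,\qquad|\Delta b_0|\le\frac{m_p}W.$$
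As long as $\sum_pm_p\le3t$, induction gives $|v|\le Ct$ and $|\vartheta-\vartheta_0|\le Ct^2/W\le C\gamma\le1$. No parameter moves by more than one, so clipping is inactive. Uniformly on $\Omega$,
$$\Delta H_\theta(x)=-\frac\eta B\sum_{i\in\text{batch}}K(x,\xi_i)e_i+O(\gamma m_p).\tag{8}$$
In particular $|\Delta H_\theta|\le Cm_p$.

**One epoch.** Let $\|\cdot\|_N$ be the root mean square over the training inputs. We show by induction that each epoch starts with $\|e\|_N\le2$ and adds at most $3\tau$ to $\sum_pm_p$. Initially $\|e\|_N\le1$.

Each input is used once per epoch. Hence, while $H_\theta$ has moved by at most one since the epoch began, the epoch has added at most $\tau(\|e\|_N+1)\le3\tau$. By (8) the movement is then at most $C\tau\le1$, so this condition persists through the epoch.

Let $H_{(j)}$ be the network after $j$ epochs. Summing (8) gives
$$H_{(j+1)}-H_{(j)}=-\frac\tau N\sum_iK(\cdot,\xi_i)\big(H_{(j)}(\xi_i)-Z_i\big)+O\big(\tau(\tau+\gamma)\big).\tag{9}$$
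The flow (1) has residual vector $-\exp(-t'T)Z$ at time $t'$, whose norm $\|\cdot\|_N$ is at most one. Thus $u_{j\tau}$ satisfies (9) with error $O(\tau^2)$.

Subtract the two recursions and use $\|\mathrm{Id}-\tau T\|_{\rm op}\le1$. This gives
$$\|H_{(j+1)}-u_{(j+1)\tau}\|_N\le Ct(\tau+\gamma)\le1,$$
which closes the induction. Insert this bound into the difference of the recursions at an arbitrary $x\in\Omega$, and sum over the $t/\tau$ epochs. ∎

### A.4 The coverage and length theorems

**Proof of Theorem 4.1.** For large $C_*$, the condition $\varepsilon_n\le1$ implies the hypothesis of Lemma A.4. It also implies $nh^k\ge C_*^2\log n$, and hence $t\le n^4$.

Condition on covariates satisfying E2. In S2, add up the weights of the images of each observation. This changes Proposition 4.1 only by constants. Put
$$U(x)=\sup_q\Big|\sum_{i=1}^nw_i(x)\{\mathbb 1(Y_i\le q)-F(q|X_i)\}\Big|.$$
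After symmetrization and sorting of the $Y_i$, the supremum is a maximum of partial sums. Doob's inequality gives $\mathbb EU(x)\le4|w(x)|_2$. By bounded differences,
$$\mathbb P\big(U(x)>(4+y)|w(x)|_2\big)\le e^{-2y^2}.$$
Since $K$ is Lipschitz, (1) gives $|w(x)-w(x')|_1\le Ct|x-x'|$. Take a union bound over a net of $\mathcal D$ with mesh $1/(nt)$, which has at most $Cn^{5d}$ points. With Proposition 4.1 we obtain, with probability at least $1-n^{-3}/2$,
$$\sup_{x\in\mathcal D}\sup_q\Big|\sum_iw_i(x)\mathbb 1(Y_i\le q)-F(q|x)\Big|\le\varepsilon':=C\Big\{b(h)+\sqrt{\frac{\log n}{nh^k}}\Big\}.\tag{10}$$
This holds for all $q$, so it applies to the data-dependent grid. Lemma A.4 and a union bound over the $g$ networks give the first inequality defining $A_n$.

For $q<q_1$ all labels vanish, so (10) gives $F(q_1-|x)\le\varepsilon'$. For $q\ge q_g$ the labels do not depend on $q$. Comparing $q=q_g$ with $q\to\infty$ gives $1-F(q_g|x)\le2\varepsilon'$. This proves the claim under E2.

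Under E3, take an $h/2$-net of $\mathcal X$ with at most $Ch^{-k}$ points. Apply Chernoff's bound to the balls of radii $h/2$ and $3h/2$ around them. For a suitable $c_0$, E2 fails with probability at most $Ch^{-k}\exp(-cnh^k)\le n^{-3}$. ∎

**Proof of Theorem 4.2.** Since $F(q_j|x)$ is nondecreasing in $j$, all three corrections are within $\varepsilon_n$ of it on $A_n$.

A mass rule at level $\alpha'$ therefore selects an interval of probability at least $1-\alpha'-2\varepsilon_n$. A tail rule leaves at most $\alpha'/2+\varepsilon_n$ on each side. A default endpoint leaves at most $\varepsilon_n$ on its side. In every case,
$$\inf_{x\in\mathcal D}\operatorname{cov}(x)\ge1-\alpha'-2\varepsilon_n\quad\text{on }A_n.\tag{11}$$
In (a), $\varepsilon_n\to0$, and the Borel–Cantelli lemma applies.

In (b), every dyadic cell has positive probability, so $\ell_n\to0$ almost surely. Condition on the covariate sequence. Thinning uses only the covariates, so it preserves E1.

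All cells hold equally many retained points and have diameter at most $h/2$. Thus E2 holds for the retained sample, with $c_0$ depending only on the cube. Its size $n'$ satisfies $n'\ge\sqrt n$ and $n'h^d\ge c\sqrt n$. Since $h\to0$ and $t\le(\log n)^\nu$, the bound (2) for this sample tends to zero. The failure probabilities are at most $n^{-3/2}$, so Borel–Cantelli applies again. ∎

**Proof of Theorem 4.3.** Parts (a) and (c) follow from (11).

For (b), let $l,r$ be the indices of $PI_{aa}$. If $l>1$, then
$$F(q_{l-1}|x)\le F(q_l|x)-\varepsilon_n\le\alpha/2.$$
If $l=1$, the probability below $q_1$ is at most $\varepsilon_n\le\alpha/2$. The upper endpoint is treated in the same way.

Finally, for the intervals in (c), $\mathbb E\operatorname{cov}(x)\ge1-\alpha+\varepsilon_n-2n^{-3}\ge1-\alpha$ by (2). ∎

**Proof of Theorem 4.4.** (a) The choice of $t$ gives $h=(\log n/n)^{1/(2\beta+k)}$, so $\varepsilon_n\le Cr_n$. Coverage follows from Theorem 4.3.

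On $A_n$, enlarge a shortest oracle interval within the support until it has probability $1-\alpha+7\varepsilon_n$. This adds at most $7\varepsilon_n/c_1$ to its length. Intersect it with $[q_1,q_g]$, which loses at most $2\varepsilon_n$ in probability, and round outward to the grid. The estimated probability of the result is at least $1-\alpha+3\varepsilon_n$, so it is a candidate for $PI_m$. Therefore
$$|PI_m(x)|\le\ell^*(x)+7\varepsilon_n/c_1+2D,\qquad D\le2M_1/(n-1).$$

(b) We use the standard method of disjoint bumps (Tsybakov, 2009). For $\theta\in[0,1/2]$, consider the density $1+\theta(1-2y)$ on $[0,1]$. It is nonincreasing and at least $1/2$. The smallest measure $\ell(\theta)$ of a set with probability $1-\alpha$ solves $\ell+\theta\ell(1-\ell)=1-\alpha$. Hence $\ell'(\theta)\le-c_\alpha<0$.

Let $h=r_n^{1/\beta}$ and $\delta=c_2r_n$. Choose $J\asymp h^{-k}$ points $x_j\in\mathcal D$ and smooth bumps $0\le\psi_j\le1$ at scale $h$, with disjoint supports and $\psi_j(x_j)=1$. Let $P_0$ have $\theta(x)=1/2$, and let $P_j$ have $\theta(x)=1/2-\delta\psi_j(x)$. For small $c_2$, these laws belong to the class.

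The one-observation likelihood ratios are $1+\Delta_j$, where the $\Delta_j$ are centered and orthogonal under $P_0$, with $\mathbb E_0\Delta_j^2\le C\delta^2h^k$. Thus, for small $c_2$,
$$\chi^2\Big(\frac1J\sum_jP_j^{\otimes n},\,P_0^{\otimes n}\Big)\le\frac{\exp(Cn\delta^2h^k)}J=\frac{n^{Cc_2^2}}J\longrightarrow0.$$
Validity at $x_j$ under $P_j$ forces the event $\max_i|\widehat I(x_i)|\ge\ell(1/2)+c_\alpha\delta$. Its probability tends to one under the mixture, and hence under $P_0$. Under $P_0$ we have $\ell^*\equiv\ell(1/2)$, which proves the claim. ∎

## References

Beals, R. (1977). Characterization of pseudodifferential operators and applications. *Duke Math. J.* 44.

Bietti, A. and Bach, F. (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.

Chizat, L., Oyallon, E. and Bach, F. (2019). On lazy training in differentiable programming. *NeurIPS*.

Cho, Y. and Saul, L. (2009). Kernel methods for deep learning. *NeurIPS*.

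Conrad, A., Isaev, R., Belomestny, D., Moulines, E. and Samsonov, S. (2026). Beyond marginal validity: finite-sample guarantees for localized conformal prediction. arXiv:2608.06206.

Daniely, A. (2017). SGD learns the conjugate kernel class of the network. *NeurIPS*.

Daniely, A., Frostig, R. and Singer, Y. (2016). Toward deeper understanding of neural networks. *NeurIPS*.

Ding, Y., Li, R., Liu, J. and Xue, L. (2026). Mitigating the curse of dimensionality in uniform convergence of deep neural networks via smooth activations. arXiv:2606.05599.

Fischer, S. and Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. *JMLR* 21.

Hangelbroek, T., Narcowich, F. and Ward, J. (2010). Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42.

Imaizumi, M. (2023). Sup-norm convergence of deep neural network estimator for nonparametric regression by adversarial training. arXiv preprint.

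Jacot, A., Gabriel, F. and Hongler, C. (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.

Kuzborskij, I. and Szepesvári, C. (2022). Learning Lipschitz functions by GD-trained shallow overparameterized ReLU neural networks. arXiv preprint.

Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *JRSS B* 76.

Li, Y., Yu, Z., Chen, G. and Lin, Q. (2024). On the eigenvalue decay rates of a class of neural-network related kernel functions defined on general domains. *JMLR* 25.

Narcowich, F., Ward, J. and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74.

Ohn, I. (2026). Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909.

Peng, J. (2026). Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.

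Schmidt-Hieber, J. and Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* 30.

Shubin, M. (2001). *Pseudodifferential Operators and Spectral Theory*, 2nd ed. Springer.

Silverman, B. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12.

Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Taylor, M. (2011). *Partial Differential Equations II* and *III*, 2nd ed. Springer.

Thomée, V. (2006). *Galerkin Finite Element Methods for Parabolic Problems*, 2nd ed. Springer.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wu, K. (2026). Prediction inference of time series with standard ReLU deep neural networks. arXiv:2608.15362.

Wu, K. and Politis, D. N. (2025). Calibration prediction interval for non-parametric regression and neural networks. arXiv:2509.02735.
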